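# LoRA at the Right Time: How Much Can Switching Blocks Speed Up Linearized Fine-Tuning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Can tuning one block at a time be faster than tuning both at once? *LoRA in the Right Place* recommends the value and output blocks, and observes a small gain from switching once between them. We determine how large the gain from switching can be. Our setting is gradient flow on the squared loss, linearized at the pretrained weights. A schedule may depend on the model and the inputs, and it must shrink the residual by a factor $\varepsilon$ for every label vector. With at most two switches, no schedule beats joint training of both blocks. With three, the best speed-up is at most $3/2$, and it tends to $3/2$ as $\varepsilon\to0$. With four, it is of order $\log(1/\varepsilon)$, already for suitably initialized rank-2 LoRA on three tokens. Over all models and any number of switches, the supremum of the speed-up is exactly

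$$\frac{1+\varepsilon}{2(1-\varepsilon)}\log\frac1\varepsilon .$$

The proof gives the optimal replacement for the operator-norm Golden–Thompson inequality for arbitrarily long products $e^{-t_1K}e^{-s_1L}e^{-t_2K}\cdots$ with $K,L\succeq0$.

## 1 Introduction

Does it matter *when* each block is tuned? Parameter-efficient fine-tuning (PEFT) usually fixes its trainable blocks in advance. A method that may train only one block at any moment can also change that block along the way.

Anonymous (n.d.), which we call the source paper, ranks attention blocks by first-order sensitivity. For a budget of two blocks, it recommends the value and output projections $W_V$ and $W_O$. For a budget of one, it recommends the one with smaller norm when the two norms differ markedly. Its Section 4.1.3 tests this advice by rescaling $(W_V,W_O)$ to $(cW_V,W_O/c)$, and by switching from $V$ to $O$ after five epochs. The switch helps a little, and the paper does not analyze how much more a better schedule could give.

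We answer this question in the first-order regime, for gradient flow on the squared loss with worst-case labels. The baseline is the source paper's two-block recommendation: train $V$ and $O$ simultaneously, each at the full learning rate. From any given residual, this baseline lowers the loss at least as fast as either block alone, so it might seem impossible to beat.

The answer depends sharply on the number of switches. One or two switches never beat the baseline, and three gain at most a factor $3/2$. A fourth switch makes the gain unbounded as the accuracy increases. The example uses the source paper's own rescaling, and it turns a cost of order $\kappa\log(1/\varepsilon)$ into $O(\kappa+\log(1/\varepsilon))$, where $\kappa$ is the condition number. Finally, we prove a speed limit for all schedules on any number of blocks, and show that two blocks already approach it, including its constant.

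## 2 Related Works

**Block Selection and Block-Wise Training** LoRA (Hu et al., 2022) compared attention blocks empirically, and LISA (Pan et al., 2024) resamples the trainable layers during training. Xu et al. (2026) and Zhang et al. (2026) give criteria for static adapter placement. Zhu et al. (2026) compare simultaneous and alternating block updates, including for LoRA factors. We instead optimize over all orders and durations. The linearized model is the one used for fine-tuning by Malladi et al. (2023) and Jang et al. (2024).

**Products of Matrix Exponentials** Our bound for two switches is the known operator-norm form of the Golden–Thompson inequality (Bhatia, 1997, Chapter IX). The multivariate extension of Sutter et al. (2017) averages over complex powers, so it does not bound the real products that arise here. Longer words in two positive matrices are known to violate natural trace inequalities (Plevnik, 2016; Carlen & Lieb, 2022). They can even have negative trace for $3\times3$ matrices (Johnson & Hillar, 2002), and the sign change behind Theorem 4 is an instance of that phenomenon.

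Proposition 2 is a standard positivity argument in the style of Donsker & Varadhan (1975); see also Cohen et al. (1982). Theorem 5 uses the Zeno product formula (Misra & Sudarshan, 1977). It also uses the idea of simulating many projections by a few through separated scales (Kopecká & Müller, 2014; Kopecká & Paszkiewicz, 2017). We prove the versions we need. To our knowledge, the constant $3/2$, the threshold at four switches, and the exact optimum for two matrices are new.

## 3 Block Switching for PEFT

We first define the speed-up of a schedule, and then bound it according to the number of switches. All proofs are in the appendix.

### 3.1 Problem Formulation

Let $f(\theta)\in\mathbb R^n$ collect the supervised outputs of a smooth model, with loss $\frac12\|y-f(\theta)\|^2$. The blocks $V$ and $O$ are disjoint sets of parameters, such as the LoRA factors of the value and output projections. Let $J_b$ be the Jacobian of $f$ with respect to block $b$ at the initial point $\theta_0$. Define

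$$K_b=J_bJ_b^\top\succeq0,\qquad \lambda=\lambda_{\min}(K_V+K_O).$$

Matrix norms are spectral norms, so $\|K_b\|^{1/2}$ is the first-order sensitivity of block $b$.

While block $b$ is trained by gradient flow, the linearized residual satisfies $\dot z=-K_bz$. A *schedule* $\sigma$ with $k$ switches trains blocks $b_1,\dots,b_{k+1}$ for times $t_1,\dots,t_{k+1}\ge0$. Its duration is $|\sigma|=\sum_jt_j$, and it multiplies the residual by

$$\Phi_\sigma=e^{-t_{k+1}K_{b_{k+1}}}\cdots e^{-t_1K_{b_1}}.$$

It *reaches accuracy* $\varepsilon\in(0,1)$ if $\|\Phi_\sigma\|\le\varepsilon$. This forces $\lambda>0$, since $\Phi_\sigma$ fixes any common null vector of the kernels.

Joint training multiplies the residual by $e^{-t(K_V+K_O)}$, so it reaches accuracy $\varepsilon$ at time $\lambda^{-1}\log(1/\varepsilon)$. The best speed-up with at most $k$ switches is therefore

$$S_k(\varepsilon)=\sup\left\{\frac{\log(1/\varepsilon)}{\lambda|\sigma|}:\ n\ge1,\ K_V,K_O\succeq0,\ \sigma\text{ has at most }k\text{ switches},\ \|\Phi_\sigma\|\le\varepsilon\right\}.$$

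We write $S_\infty=\sup_kS_k$. The first proposition connects this definition to actual training and to attention.

**Proposition 1 (Linearization and realization).**

*(a) Run the nonlinear gradient flow under a fixed schedule $\sigma$, from initial residual $z_0$. As $\delta\downarrow0$, the quantity $\sup_{0<\|z_0\|\le\delta}\|z(|\sigma|)\|/\|z_0\|$ decreases to $\|\Phi_\sigma\|$. The analogous statement holds for joint training.*

*(b) Consider an attention head with a frozen unit read-out vector $w_{\rm out}$:*

$$f=HW_VW_Ow_{\rm out},\qquad H=\mathrm{softmax}\big(XW_Q^\top W_KX^\top/\sqrt d\big)X\in\mathbb R^{n\times d}.$$

*Assume $\operatorname{rank}(HW_V)=n$ and $W_Ow_{\rm out}\ne0$. Use rank-$r$ adapters $\Delta W_b=A_bB_b^\top$, with $B_b=0$ initially. Every pair of positive semidefinite $n\times n$ matrices of rank at most $r$ equals $(K_V,K_O)$ for some initial $A_V,A_O$. Rescaling the weights to $(cW_V,W_O/c)$ changes the kernels to $(c^{-2}K_V,c^2K_O)$.*

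Thus lower bounds on $\|\Phi_\sigma\|$ apply to smooth nonlinear networks of any depth. Conversely, all our examples occur in a single attention head in the limit of small label shifts.

### 3.2 Ranking Schedules for PEFT

**TL;DR.** *In the linearized model with worst-case labels, the best speed-up over joint training is as follows.*

| Switches | Best speed-up at accuracy $\varepsilon$ |
|---|---|
| $0,1,2$ | $1$ |
| $3$ | at most $3/2$, with limit $3/2$ as $\varepsilon\to0$ |
| $4$ | $\Theta(\log(1/\varepsilon))$ as $\varepsilon\to0$ |
| unlimited | $\frac{1+\varepsilon}{2(1-\varepsilon)}\log\frac1\varepsilon$ |

#### 3.2.1 A Toy Example

The source paper motivates its rule with a plain product $W_1W_2$. For the loss $\frac12\|Y-W_1W_2\|_F^2$, the two kernels act on the residual matrix by $Z\mapsto ZW_2^\top W_2$ and $Z\mapsto W_1W_1^\top Z$. These maps commute, so the order of the phases is irrelevant. More generally, switching cannot beat joint training when the kernels share a sign pattern.

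**Proposition 2 (No gain in the toy case).** *Suppose that $K_V$ and $K_O$ have nonpositive off-diagonal entries in a common orthonormal basis. Then $\|\Phi_\sigma\|\ge e^{-\lambda|\sigma|}$ for every schedule. The hypothesis holds whenever the kernels commute or $n\le2$.*

Any gain therefore requires noncommuting kernels and at least three outputs.

#### 3.2.2 Up to Three Switches

Short schedules are limited for every pair of kernels.

**Theorem 3 (Sharp bounds for short schedules).** *Let $K_V,K_O\succeq0$ have any dimension.*

*(a) If $\sigma$ has at most two switches, then $\|\Phi_\sigma\|\ge e^{-\lambda|\sigma|}$. Moreover, $S_0(\varepsilon)=S_1(\varepsilon)=S_2(\varepsilon)=1$.*

*(b) If $\sigma$ has three switches, then $\|\Phi_\sigma\|\ge e^{-3\lambda|\sigma|/2}$. Hence $S_3(\varepsilon)\le3/2$. Moreover, $S_3(\varepsilon)\to3/2$ as $\varepsilon\to0$, already with $n=3$.*

#### 3.2.3 Four Switches in an Attention Layer

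With one more switch, no bound of the form $\|\Phi_\sigma\|\ge e^{-C\lambda|\sigma|}$ survives. Write $P_v$ for the orthogonal projection onto the line through $v$. Take the orthogonal vectors

$$a=(1,64,256)^\top,\qquad v=(64,63,-16)^\top,$$

and let $w\neq0$ be orthogonal to both. For $\omega\ge1$, set

$$K_V=\operatorname{diag}(0,1,2),\qquad K_O=\omega\,(P_w+3P_v).\tag{1}$$

By Proposition 1, rank-2 LoRA on three tokens realizes these kernels. Up to a common unit of time, increasing $\omega$ is the source paper's "Large V" rescaling with $\omega=c^4$. The condition number of $K_V+K_O$ is $\Theta(\omega)$.

**Theorem 4 (Unbounded gain).** *For the kernels (1) and every $\varepsilon\in(0,1)$, joint training needs time at least $\frac12\log(1/\varepsilon)$ to reach accuracy $\varepsilon$. A schedule with phases $O,V,O,V,O$ reaches it in time at most*

$$3\log16+\frac{\log3+2\log(2/\varepsilon)}{\omega}.$$

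*Consequently, $S_4(\varepsilon)\ge\frac1{17}\log(1/\varepsilon)$.*

*For large $\omega$, the separation also holds for linearized gradient descent. Four switches reach accuracy $\varepsilon$ in $O(\omega+\log(1/\varepsilon))$ steps of size at most $1/(3\omega)$. Joint training with step sizes in $[0,\,2/\|K_V+K_O\|]$ needs $\Omega(\omega\log(1/\varepsilon))$ steps.*

The output block is fast but cannot act on the direction $a$. The first phase removes almost everything else. The three middle phases turn $a$ into a vector exactly orthogonal to $a$, and the last phase removes that vector at the fast rate.

#### 3.2.4 More Switches: Where Is the Limit?

Further switches improve Theorem 4 by at most a constant factor as $\varepsilon\to0$. Their limit can be computed at every accuracy.

**Theorem 5 (Exact speed limit).** *Let $\varepsilon\in(0,1)$.*

*(a) Let $\dot z=-K(t)z$ with $0\preceq K(t)\preceq K$, and let $z(0)$ be a unit eigenvector of $K$ for $\lambda_{\min}(K)$. If $\|z(T)\|\le\varepsilon$, then*

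$$\lambda_{\min}(K)\,T\ge\frac{2(1-\varepsilon)}{1+\varepsilon}.$$

*(b) For every $T>2(1-\varepsilon)/(1+\varepsilon)$, there are kernels $K_V,K_O$ in some finite dimension, with $\lambda\le1$, and a schedule with $|\sigma|\le T$ and $\|\Phi_\sigma\|\le\varepsilon$.*

*Consequently,*

$$S_\infty(\varepsilon)=\frac{1+\varepsilon}{2(1-\varepsilon)}\log\frac1\varepsilon .$$

In part (a), $K$ may be the sum of the kernels of any number of blocks. The bound then covers per-layer selection among $Q,K,V,O$, arbitrary block learning rates in $[0,1]$, and schedules that know the labels. For instance, the worst-case speed-up over training all these blocks is below $1.41$ at $\varepsilon=10^{-1}$ and below $3.47$ at $\varepsilon=10^{-3}$.

Theorem 5 also has a purely matrix form. Fix $x>0$. Consider all finite products $\Phi=\prod_je^{-t_jK}e^{-s_jL}$ in all dimensions, with $K,L\succeq0$, $t_j,s_j\ge0$, and $\lambda_{\min}\big(\sum_j(t_jK+s_jL)\big)=x$. Then

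$$\inf\|\Phi\|=\max\left\{0,\ \frac{2-x}{2+x}\right\}.\tag{2}$$

For products of two factors, the Golden–Thompson inequality gives $e^{-x}$ instead.

### 3.3 Comparison with Norm-Based Selection

A single switch at a preset time may improve on a fixed block, as the source paper observes. Theorem 3 shows that it cannot improve the worst-case rate of joint training. The same is true of switching when the two norms cross, provided that they differ initially. On a fixed horizon and for small label shifts, that rule never switches.

The norm rule also misses the gain in Theorem 4. For large $c$, the output matrix is the smaller one, and the rule selects it. Yet for fixed $\varepsilon$ and large $\omega$, the fast schedule spends almost all its time on the *larger* block. The gain comes from how the two kernels fail to commute, which their norms do not record.

## 4 Conclusion

For linearized gradient flow on the squared loss with worst-case labels, we have determined the largest speed-up that block switching can give over joint training. Three switches are the fewest that give any gain, and four are the fewest that give an unbounded one.

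The examples use chosen LoRA initializations and precise switching times, and we do not claim that they are typical. The results do not cover momentum, AdamW or cross-entropy. On a particular label vector, schedules may rank differently. The leading constant of $S_k(\varepsilon)$ for finite $k\ge4$ remains open.

## References

Anonymous. LoRA in the right place: Which block to tune in parameter-efficient fine-tuning? Manuscript under double-blind review, n.d.

R. Bhatia. *Matrix Analysis*. Springer, 1997.

E. A. Carlen and E. H. Lieb. A trace inequality of Ando, Hiai, and Okubo and a monotonicity property of the Golden–Thompson inequality. *J. Math. Phys.*, 2022.

J. E. Cohen, S. Friedland, T. Kato, and F. P. Kelly. Eigenvalue inequalities for products of matrix exponentials. *Linear Algebra Appl.*, 1982.

M. D. Donsker and S. R. S. Varadhan. On a variational formula for the principal eigenvalue for operators with maximum principle. *PNAS*, 1975.

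E. J. Hu et al. LoRA: Low-rank adaptation of large language models. *ICLR*, 2022.

U. Jang, J. D. Lee, and E. K. Ryu. LoRA training in the NTK regime has no spurious local minima. *ICML*, 2024.

C. R. Johnson and C. J. Hillar. Eigenvalues of words in two positive definite letters. *SIAM J. Matrix Anal. Appl.*, 2002.

E. Kopecká and V. Müller. A product of three projections. *Studia Math.*, 2014.

E. Kopecká and A. Paszkiewicz. Strange products of projections. *Israel J. Math.*, 2017.

S. Malladi, A. Wettig, D. Yu, D. Chen, and S. Arora. A kernel-based view of language model fine-tuning. *ICML*, 2023.

B. Misra and E. C. G. Sudarshan. The Zeno's paradox in quantum theory. *J. Math. Phys.*, 1977.

R. Pan et al. LISA: Layerwise importance sampling for memory-efficient large language model fine-tuning. *NeurIPS*, 2024.

L. Plevnik. On a matrix trace inequality due to Ando, Hiai and Okubo. *Indian J. Pure Appl. Math.*, 2016.

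D. Sutter, M. Berta, and M. Tomamichel. Multivariate trace inequalities. *Comm. Math. Phys.*, 2017.

Y. Xu et al. Understanding and guiding layer placement in parameter-efficient fine-tuning of large language models. arXiv:2602.04019, 2026.

S. Zhang et al. Rethinking adapter placement: A dominant adaptation module perspective. arXiv:2605.06183, 2026.

S. Zhu, J. Zeng, Z. Kou, Y. Tong, and Y. Liu. Predicting block-coordinate performance via cross-curvature. arXiv:2609.33489, 2026.

## Appendix

### A Proof for Proposition 1

*Proof.* (a) Let $\Pi_b$ be the projection onto the parameters of block $b$. During a phase of block $b$,

$$\dot\theta=\Pi_bDf(\theta)^\top(y-f(\theta)),\qquad y=f(\theta_0)+z_0 .$$

For $z_0=0$, the solution is constant. By smooth dependence on parameters, the final residual is a smooth function of $z_0$ near $0$. With $J=Df(\theta_0)$, the variational equation for the residual is $\dot z=-J\Pi_bJ^\top z=-K_bz$. The final residual is therefore $\Phi_\sigma z_0+O(\|z_0\|^2)$, which gives the claim. For joint training, replace $\Pi_b$ by $\Pi_V+\Pi_O$.

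(b) Since $B_b=0$, the derivatives with respect to $A_b$ vanish. Differentiating with respect to $B_b$ gives

$$K_V=\|W_Ow_{\rm out}\|^2\,(HA_V)(HA_V)^\top,\qquad K_O=(HW_VA_O)(HW_VA_O)^\top .$$

Both $H$ and $HW_V$ have full row rank, so $HA_V$ and $HW_VA_O$ can be any $n\times r$ matrices. The rescaling claim follows from the same formulas. □

### B Proof for Proposition 2

*Proof.* Work in the given basis, and start from a unit vector $z(0)=\psi$ with positive entries. The sign condition keeps every $z_i(t)$ positive. Let $K$ be the active kernel. Since $\psi_i^2z_j/z_i+\psi_j^2z_i/z_j\ge2\psi_i\psi_j$,

$$\frac{d}{dt}\sum_i\psi_i^2\log z_i=-\sum_{i,j}K_{ij}\psi_i^2\frac{z_j}{z_i}\ge-\psi^\top K\psi\ge-\psi^\top(K_V+K_O)\psi .$$

At time $T=|\sigma|$, Jensen's inequality gives

$$\log\|\Phi_\sigma\|\ge\log\sum_i\psi_i^2\frac{z_i(T)}{\psi_i}\ge-T\,\psi^\top(K_V+K_O)\psi .$$

Replacing the entries of a vector by their absolute values does not increase this quadratic form. Its infimum over positive unit vectors is therefore $\lambda$.

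Commuting kernels are simultaneously diagonalizable. For $n=2$, diagonalize $K_V$ and, if necessary, change the sign of one basis vector. □

### C Proof for Theorem 3

Write $\operatorname{spr}$ for the spectral radius. We use two classical facts, whose short proofs we include.

**Lemma 6.** *Let $K,L\succeq0$ and $0<\|M\|\le1$. For $p,q\ge0$, put $g(p,q)=\log\|e^{-pK}Me^{-qL}\|$. Then $g$ is nonincreasing in each variable, and*

$$g(\mu p,\mu q)\ge\mu\,g(p,q)\qquad(\mu\ge1).\tag{C.1}$$

*Moreover,*

$$\operatorname{spr}(e^{-K}e^{-L})=\|e^{-K/2}e^{-L/2}\|^2\ge e^{-\lambda_{\min}(K+L)}.\tag{C.2}$$

*Proof.* Monotonicity holds because the exponentials are contractions. Let $N(\mu)=e^{-\mu pK}Me^{-\mu qL}$. Cyclic invariance of the spectrum gives

$$\big\|N\big(\tfrac{\mu+\nu}2\big)\big\|^2=\operatorname{spr}\big(N(\mu)^\top N(\nu)\big)\le\|N(\mu)\|\,\|N(\nu)\| .$$

So the continuous function $h(\mu)=\log\|N(\mu)\|$ is convex. Together with $h(0)\le0$, this proves (C.1).

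For $M=I$ and $p=q=\frac12$, we have $h(0)=0$ and $N(\mu)=I-\frac\mu2(K+L)+O(\mu^2)$. Hence $h(1)\ge h'(0^+)=-\frac12\lambda_{\min}(K+L)$, which is (C.2). □

*Proof of Theorem 3.* Let $\{K,L\}=\{K_V,K_O\}$ and $T=|\sigma|$.

**Two switches.** By (C.2),

$$\|e^{-pK}e^{-sL}e^{-uK}\|\ge\operatorname{spr}\big(e^{-(p+u)K}e^{-sL}\big)\ge e^{-\lambda\max\{p+u,\,s\}} .\tag{C.3}$$

This proves the inequality in (a). Speed-up $1$ is attained without switching when $n=1$, $K_V=1$ and $K_O=0$.

**Three switches: the bound.** Write

$$\Phi_\sigma=e^{-pK}e^{-sL}e^{-uK}e^{-qL},\qquad T=p+s+u+q .$$

By transposing and exchanging the roles of $K$ and $L$, we may assume $u\le s$. By (a), we may assume $s>0$. Define $g$ as in Lemma 6, with $M=e^{-sL}e^{-uK}$. We prove two estimates, in which $p$ and $q$ are free variables:

$$g(p,q)\ge-\lambda(q+2p)\qquad\text{if }q\ge p\ge s/2,\tag{C.4}$$

$$g(p,q)\ge-\lambda\max\{p+q,\,2q\}\qquad\text{if }q\ge s.\tag{C.5}$$

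For (C.4), put

$$N=e^{-sK/2}e^{-sL/2},\qquad D=e^{-sL/2}e^{-uK}e^{-sL/2}.$$

Then $D\succeq N^\top N$ because $u\le s$. By (C.2), $\gamma:=\|N\|^2\ge e^{-\lambda s}$. Choose unit vectors $v,w$ with $Nv=\sqrt\gamma\,w$ and $N^\top w=\sqrt\gamma\,v$. Set $\delta=v^\top Dv\ge\gamma$ and $y=e^{-uK}e^{-sL/2}v$. We have

$$\|y\|^2\le\delta,\qquad\|e^{-sL/2}y\|=\|Dv\|\ge\delta .$$

The function $q\mapsto\log\|e^{-qL}y\|$ is convex. Extrapolating from $q=0$ and $q=s/2$ gives $\|e^{-qL}y\|\ge\delta^{\,q/s+1/2}$ for $q\ge s/2$. Since

$$w^\top e^{-sK/2}Me^{-qL}=\sqrt\gamma\,(e^{-qL}y)^\top,$$

we obtain $g(s/2,q)\ge(q/s+1)\log\gamma\ge-\lambda(q+s)$ for $q\ge s/2$. For $q\ge p\ge s/2$, apply (C.1) with $\mu=2p/s$:

$$g(p,q)\ge\mu\,g(s/2,q/\mu)\ge-\lambda(q+2p).$$

For (C.5), use (C.3) and $u\le s$:

$$e^{g(p,s)}\ge\operatorname{spr}\big(e^{-pK}e^{-sL}e^{-uK}e^{-sL}\big)=\|e^{-pK/2}e^{-sL}e^{-uK/2}\|^2\ge e^{-\lambda\max\{p+s,\,2s\}} .$$

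Now (C.1) with $\mu=q/s$ gives (C.5).

Return to the actual durations $p$ and $q$. There are two cases.

- Suppose $p>T/2$. Put $q'=\max\{q,s\}\le T-p$. Monotonicity and (C.5) give $g(p,q)\ge g(p,q')\ge-\lambda T$.
- Suppose $p\le T/2$. Put $p'=\max\{p,s/2\}$ and $q'=\max\{q,p'\}$. Then $p'\le T/2$ and $p'+q'\le T$. Monotonicity and (C.4) give $g(p,q)\ge g(p',q')\ge-\frac32\lambda T$.

**Three switches: sharpness.** Fix $\eta\in(0,1)$, let $s\to\infty$, and put $\xi=e^{-s/2}$. Take

$$K_V=\operatorname{diag}(0,1,1/\eta),\qquad a=(\xi,1,\eta)^\top,\qquad x=e^{-sK_V}a=(\xi,\ \xi^2,\ \eta\xi^{2/\eta})^\top .$$

Then $\langle a,x\rangle=(2+o(1))\xi^2$. For $\beta\in[0,5/\eta^2]$, let

$$y=\big(\beta\xi^3,\ 0,\ (\langle a,x\rangle-\beta\xi^4)/\eta\big)^\top .$$

The vector $v=x-y$ is nonzero and orthogonal to $a$. Uniformly in $\beta$,

$$\langle y,v\rangle=\big(\beta-4/\eta^2+o(1)\big)\xi^4 .$$

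For large $s$, some $\beta$ in the interval therefore gives $y\perp v$, so that $(I-P_v)x=y$. The matrix $e^{-\eta sK_V}$ multiplies the third coordinate of $y$ by $\xi^2$. Hence, for a constant $C_\eta$,

$$\big\|e^{-\eta sK_V}(I-P_v)\,e^{-sK_V}P_a\big\|\le C_\eta e^{-3s/2}.$$

Set $K_O=\omega(I-P_a)+\omega^2P_v$. As $\omega\to\infty$, phases of $O$ of lengths $\omega^{-1/2}$ and $\omega^{-3/2}$ converge to $P_a$ and $I-P_v$, respectively. Since $K_Oa=0$, we have $\lambda\le a^\top K_Va/\|a\|^2\le1+\eta$.

For small $\varepsilon$, choose $s=\frac23\log(2C_\eta/\varepsilon)$ and then $\omega$ large. The resulting schedule $O,V,O,V$ reaches accuracy $\varepsilon$ in time at most $(1+\eta)s+1$. Thus

$$\liminf_{\varepsilon\to0}S_3(\varepsilon)\ge\frac{3}{2(1+\eta)^2}.$$

Letting $\eta\to0$ completes the proof. □

### D Proof for Theorem 4

*Proof.* Since $K_Oa=0$, we have $\lambda\le\|K_V\|=2$. This gives the bound for joint training.

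Let $\ell=\log16$. The vectors $e^{-\ell K_V}a$ and $e^{-2\ell K_V}a$ are positive multiples of

$$x=(1,4,1)^\top\quad\text{and}\quad y=(256,64,1)^\top,$$

respectively. Define

$$\varphi(\tau)=y^\top e^{-\tau K_O/\omega}x=c_a+c_we^{-\tau}+c_ve^{-3\tau},$$

where $c_a=y^\top P_ax$, and $c_w,c_v$ are defined likewise. Direct calculation gives

$$c_a=\frac{513\cdot4608}{69633}\in(33,34),\qquad c_v=\frac{300\cdot20400}{8321}\in(735,736).$$

Since $c_a+c_w+c_v=\langle x,y\rangle=513$, we have $c_w<-255$. Therefore

$$\varphi(0)>0,\qquad\varphi(\log3)<34-85+\tfrac{736}{27}<0 .$$

Choose a zero $\tau\in(0,\log3)$ of $\varphi$. The contraction

$$N=e^{-2\ell K_V}e^{-\tau K_O/\omega}e^{-\ell K_V}$$

then satisfies $P_aNP_a=0$.

Let $t_0=\omega^{-1}\log(2/\varepsilon)$ and $E=e^{-t_0K_O}$, so that $\|E-P_a\|\le\varepsilon/2$. Then

$$\|ENE\|=\|(E-P_a)NE+P_aN(E-P_a)\|\le\varepsilon .$$

The product $ENE$ is a schedule with four switches and duration $3\ell+\tau/\omega+2t_0$. Letting $\omega\to\infty$ and using $6\log16<17$ proves the bound on $S_4$.

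**Gradient descent.** Let $h=1/(3\omega)$ and $k=\lceil\ell/h\rceil$. Replace the two phases of $V$ by $k$ and $2k$ steps of size $h$. Replace the middle phase by one step of size $\theta h$, with $\theta\in[0,1]$, and call the new middle product $N$.

As $\omega\to\infty$, $(I-hK_V)^k\to e^{-\ell K_V}$. So $a^\top Na$ tends to a positive multiple of $513$ at $\theta=0$, and to a positive multiple of $c_a+\frac23c_w<0$ at $\theta=1$. For large $\omega$, some $\theta$ therefore gives $P_aNP_a=0$.

For $j\ge1$, we have $(I-hK_O)^j=P_a+(2/3)^jP_w$. Each outer phase thus needs $O(\log(2/\varepsilon))$ steps, and the total is $O(\omega+\log(1/\varepsilon))$.

Finally, $\|K_V+K_O\|\ge3\omega$. Each allowed joint step therefore multiplies the slowest eigenvector by at least $1-4/(3\omega)$, which gives the lower bound. □

### E Proof for Theorem 5

*Proof of (a).* Put $a=z(0)$ and $\rho=\|z(T)\|<1$. Since $\frac d{dt}\|z\|^2=-2z^\top K(t)z$, the Cauchy–Schwarz inequality gives

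$$1-\rho\le\langle a,a-z(T)\rangle=\int_0^Ta^\top K(t)z\,dt\le\left(\int_0^Ta^\top K(t)a\,dt\right)^{1/2}\left(\frac{1-\rho^2}2\right)^{1/2}.$$

Hence

$$\int_0^Ta^\top K(t)a\,dt\ge\frac{2(1-\rho)}{1+\rho}.\tag{E.1}$$

This holds for every unit initial vector $a$. For the given eigenvector, the left side is at most $\lambda_{\min}(K)T$. The right side decreases in $\rho$, and $\rho\le\varepsilon$. □

For (b), we first show that two blocks can apply any projection that fixes $a$ in negligible time.

**Lemma 7 (Two blocks simulate projections).** *Let $L\succeq0$ act on $\mathbb R^p$, and let $a\in\mathbb R^p$ be a unit vector. Let $W$ be a nonempty finite product whose factors are orthogonal projections fixing $a$ and matrices $e^{-tL}$ with $t>0$. Let $T$ be the sum of these times. For every $\eta>0$, there are kernels $K_V,K_O$ on some $\mathbb R^p\oplus\mathbb R^m$ and a schedule $\sigma$ such that*

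$$\lambda\le a^\top La,\qquad|\sigma|\le T+\eta,\qquad\|\Phi_\sigma-W\oplus0\|\le\eta .$$

*Proof.* Write each projection as a product of matrices $I-v_jv_j^\top$, with unit vectors $v_j\perp a$. Let $v_1,\dots,v_m$ be all the vectors used. Let $w_1,\dots,w_m$ be an orthonormal basis of the added space, and let $Q$ be the projection onto $\mathbb R^p$.

For $\delta>0$, put $g_i=w_i+\delta^iv_i$. Let $R_j$ be the projection onto $\{g_j,\dots,g_m\}^\perp$, and let $D$ have columns $\delta^iv_i$ for $i\ge j$. The Gram matrix of $g_j,\dots,g_m$ is $I+D^\top D$. On $\mathbb R^p$, we therefore have

$$QR_jQ=I-D(I+D^\top D)^{-1}D^\top=(I+DD^\top)^{-1}.$$

Here $DD^\top=\delta^{2j}\big(v_jv_j^\top+O(\delta^2)\big)$. Its top eigenvalue is $(1+o(1))\delta^{2j}$, with eigenprojection tending to $v_jv_j^\top$. Its other eigenvalues are $O(\delta^{2j+2})$. It follows that

$$(QR_jQ)^{\lceil\delta^{-2j-1}\rceil}\longrightarrow(I-v_jv_j^\top)\oplus0\qquad(\delta\to0).$$

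Fix $\delta$ so small that $W\oplus0$ is within $\eta/2$ of a finite word in $Q$, the $R_j$, and the original factors $e^{-tL}\oplus0$. Now define

$$K_V=L\oplus\omega I_m,\qquad K_O=\sum_{i=1}^m\omega^ig_ig_i^\top .$$

As $\omega\to\infty$,

$$e^{-tK_V}\to e^{-tL}\oplus0,\qquad e^{-\omega^{-1/2}K_V}\to Q,\qquad e^{-\omega^{1/2-j}K_O}\to R_j .$$

The first two limits are immediate. For the third, write $\omega^{1/2-j}K_O=N+O(\omega^{-1/2})$, where $N$ contains the terms with $i\ge j$. The matrix $N$ vanishes on the range of $R_j$, and $N\succeq\omega^{1/2}\sum_{i\ge j}g_ig_i^\top$. Hence $e^{-N}\to R_j$. The remaining terms do not affect the limit, because $\|e^{-N}-e^{-N'}\|\le\|N-N'\|$ for $N,N'\succeq0$.

Replace each letter of the fixed word by the corresponding phase. For large $\omega$, this adds error at most $\eta/2$, and the phases for $Q$ and the $R_j$ take total time at most $\eta$. Finally, $K_Oa=0$, so $\lambda\le a^\top La$. □

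*Proof of (b).* Choose $\rho\in(0,\varepsilon)$ with $2(1-\rho)/(1+\rho)<T$.

**Step 1: a semicircular path.** Put $c=(1+\rho)/2$ and $R=(1-\rho)/2$. For an integer $m\ge1$, consider the points

$$p_j=\big(c+R\cos(j\pi/m),\ R\sin(j\pi/m)\big),\qquad0\le j\le m .$$

They run from $(1,0)$ to $(\rho,0)$. Let $b_j=(1,\mu_j)$ be the positive multiple of $p_{j-1}-p_j$ with first coordinate $1$.

Started at $p_{j-1}$, the flow $\dot z=-b_jb_j^\top z$ moves along the line through the chord $[p_{j-1},p_j]$. Its first coordinate decreases at speed $\langle b_j,z\rangle$. At the midpoint of the chord this speed equals $c$, because the chord is orthogonal to the radius through its midpoint.

The half-length of the chord is $R\sin(\pi/2m)$, and $\|b_j\|=1/\sin\big((j-\frac12)\pi/m\big)$. On the whole chord, therefore,

$$|\langle b_j,z\rangle-c|\le R\,\frac{\sin(\pi/2m)}{\sin\big((j-\frac12)\pi/m\big)}\le R .\tag{E.2}$$

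The speed is at least $c-R=\rho>0$, so the flow reaches $p_j$ after a finite time $t_j$.

Regard the speed as a function of the first coordinate. By (E.2), it tends to $c$ at every point of $(\rho,1)$ as $m\to\infty$. Dominated convergence gives

$$\sum_{j=1}^mt_j\longrightarrow\frac{1-\rho}{c}=\frac{2(1-\rho)}{1+\rho}.$$

Fix $m$ with $\sum_jt_j<T$.

**Step 2: one kernel and several projections.** Take an orthonormal basis $a,u_2,u_3$ of $\mathbb R^3$, and identify the plane of Step 1 with $\operatorname{span}(a,u_2)$. For $M>0$, put

$$b=a+Mu_3,\qquad L=bb^\top .$$

Then $a^\top La=1$ for every $M$. Let $\Pi_j$ be the projection onto $\operatorname{span}\big(a,\ u_2+(\mu_j/M)u_3\big)$. As $M\to\infty$, $\Pi_j$ tends to the projection onto the plane, and $\Pi_jb\to a+\mu_ju_2=b_j$. By Step 1,

$$\big(e^{-t_m\Pi_mL\Pi_m}\Pi_m\big)\cdots\big(e^{-t_1\Pi_1L\Pi_1}\Pi_1\big)P_a\longrightarrow\rho P_a .$$

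Fix $M$ so that the left side has norm less than $\varepsilon$.

Since $\Pi_je^{-t_jL/k}\Pi_j=\Pi_j-\frac{t_j}k\Pi_jL\Pi_j+O(k^{-2})$, we have

$$\big(\Pi_je^{-t_jL/k}\Pi_j\big)^k\longrightarrow e^{-t_j\Pi_jL\Pi_j}\Pi_j\qquad(k\to\infty).$$

Substituting these powers for a large $k$ gives a product $W$ of the form required by Lemma 7. It has $\|W\|<\varepsilon$ and total time less than $T$.

**Step 3: two kernels.** Apply Lemma 7 with $\eta$ sufficiently small. It gives kernels with $\lambda\le1$, and a schedule with $|\sigma|\le T$ and $\|\Phi_\sigma\|\le\varepsilon$. Together with (a), this proves the formula for $S_\infty(\varepsilon)$. □

*Proof of (2).* For the lower bound, apply (E.1) to a unit bottom eigenvector of $\sum_j(t_jK+s_jL)$. The left side of (E.1) is then $x$, so $\|\Phi\|\ge(2-x)/(2+x)$.

For the upper bound, take any $\varepsilon\in(0,1)$ larger than $(2-x)/(2+x)$. Part (b) with $T=x$ gives a product of norm at most $\varepsilon$ with $\lambda_{\min}\big(\sum_j(t_jK+s_jL)\big)\le x$. Adding the same nonnegative multiple of the identity to $K$ and $L$ raises this eigenvalue to exactly $x$. It does not increase the norm of the product. □
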